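# A Short Proof of Universality for Semi-Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the universal approximation theorem for semi-random features (Kawaguchi et al. 2017), for every order of the gate and under the original sampling procedure. Integrating a unit in its bias and then differentiating it in a weight multiplies it by a coordinate. The closed span of the units is therefore stable under multiplication by polynomials, and the Weierstrass theorem finishes the proof. We use no earlier universality theorem, duality, Fourier analysis, smoothing, or reduction to one dimension. The argument also yields uniform approximation of continuous functions and tolerates a narrower sampling distribution. For completeness, we include brief proofs of the accompanying optimization and generalization theorems for one hidden layer, and of universality for deep models.

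## Introduction

A semi-random unit is the product of a fixed random gate and a trainable affine function. The theory of these units, due to Kawaguchi et al. (2017), rests on their Theorem 1: with probability one, a single hidden layer approximates every square integrable function on a compact set as its width grows. Statements of this kind are usually proved in one of two ways:

- Dual proofs take a measure that annihilates every unit and show that it is zero (Cybenko 1989). They pass from the activation to half-spaces and from half-spaces to plane waves, and then appeal to uniqueness for the Fourier transform.
- Direct proofs first approximate functions of one variable and then assemble multivariate functions from ridge functions (Hornik, Stinchcombe, and White 1989; Leshno et al. 1993). They use unrestricted parameters, so a further argument is needed when the weights have unit length and the biases are bounded.

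The original proof quotes the theorem of Leshno et al. and adapts it through three more lemmas. Is any of this needed for semi-random features? We show that one identity from calculus can take its place. In particular:

- The proof consists of one integral, one derivative and the Weierstrass theorem, followed by the observation that the samples are dense.
- It treats all gates at once, including the discontinuous one, and it never needs a bias outside the sampled range.
- It gives approximation in the uniform norm, which implies the original $L^2$ statement.

## Background

We first describe the closest earlier arguments and what we take from them.

**Deterministic networks.** Differentiating a unit in its weights to produce monomials is a classical idea (Leshno et al. 1993; Pinkus 1999). In that argument, each new factor of $x$ costs one derivative of the activation. One must therefore mollify the activation and check that its derivatives of every order are not identically zero. We integrate before each differentiation, so the activation never changes. Monico (2024) gives a different elementary proof of universality, but it needs three hidden layers and a bounded activation.

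**Random features.** Universality with randomly drawn hidden parameters has been established in many settings (Huang, Chen, and Siew 2006; Sun, Gilbert, and Tewari 2018; Neufeld and Schmocker 2023; Darges 2026). These works transfer a deterministic density theorem to the random model. Our sampling step is the same standard one. What we simplify is the density theorem underneath it.

**Radon transforms.** Strichartz (1982) proved local uniqueness for the Radon transform by a moment argument: the slope derivative of the transform of $f$ equals the offset derivative of the transform of $xf$. Our key identity is the adjoint of this relation, and the idea should be credited to that argument. Our contribution is to apply it directly to the span of the units, where neither a transform nor a dual space is needed. We are not aware of an earlier universality proof of this form.

**Loss surfaces.** For the optimization theorem, we move a local minimum along a direction that leaves the predictions unchanged and apply the first order condition again. This device is used by Laurent and von Brecht (2018) and by Kawaguchi, Huang, and Kaelbling (2019), and we claim no novelty for it.

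## Semi-Random Features

For $s\in\{0,1,2,\dots\}$, let $\sigma_s(z)=z^s$ if $z>0$ and $\sigma_s(z)=0$ otherwise. For $x\in\mathbb R^d$, write $\mathbf x=(1,x^\top)^\top$. The semi-random feature with gate parameter $\mathbf r=(b,r^\top)^\top$ and trainable parameter $\mathbf w\in\mathbb R^{d+1}$ is

$$\phi_s(x;\mathbf r,\mathbf w)=\sigma_s(\mathbf x^\top\mathbf r)\,(\mathbf x^\top\mathbf w).$$

Let $\Omega\neq\{0\}$ be a nonempty compact subset of $\mathbb R^d$, and let $\rho=\max_{x\in\Omega}\|x\|>0$. The gates are sampled as in Kawaguchi et al. (2017). The direction $r$ is uniform on the unit sphere $\mathbb S^{d-1}$. The law of the bias $b$ gives positive mass to every open interval centered in $[-\rho,\rho]$. All draws are independent.

The choice $\mathbf w=\mathbf r$ gives the function

$$\psi_{r,b}(x):=\phi_s(x;\mathbf r,\mathbf r)=\sigma_{s+1}(r^\top x+b). \tag{1}$$

It is jointly continuous in $(x,r,b)$, even when $s=0$. These are the only units that our universality proof uses.

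## One Hidden Layer Model

Fix $\mathbf r_1=(1,0,\dots,0)^\top$ and sample $\mathbf r_k=(b_k,r_k^\top)^\top$ for $k\ge2$ as above. The model of width $n$ is

$$\hat f_n^s(x;w)=\sum_{k=1}^n a_k\,\phi_s(x;\mathbf r_k,\mathbf w_k),$$

where $w=(a_k,\mathbf w_k)_{k\le n}$ collects the trainable parameters. Let $\mathcal F_n^s$ be the set of these functions. Each product $a_k\mathbf w_k$ is an arbitrary vector, so $\mathcal F_1^s\subseteq\mathcal F_2^s\subseteq\cdots$ are linear spaces.

The next three subsections state the results for this model. Complete proofs are in the appendix.

### Universal Approximation Ability

Let $C(\Omega)$ be the space of continuous real functions on $\Omega$ with the uniform norm. The first assertion below is Theorem 1 of Kawaguchi et al. (2017), and the second strengthens it.

**Theorem 1** (Universal approximation) *Fix an integer $s\ge0$ and a nonempty compact set $\Omega\ne\{0\}$ in $\mathbb R^d$. With probability one, every $f\in L^2(\Omega)$ satisfies*

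$$\lim_{n\to\infty}\ \inf_{\hat f\in\mathcal F_n^s}\|f-\hat f\|_{L^2(\Omega)}=0,$$

*and every $f\in C(\Omega)$ satisfies the same statement in the uniform norm.*

The reason is the identity

$$x_j\,\psi_{r,b}(x)=\frac{\partial}{\partial\epsilon}\bigg|_{\epsilon=0}\int_{-\infty}^b\psi_{r+\epsilon e_j,\,t}(x)\,dt, \tag{2}$$

where $e_j$ is the $j$-th standard basis vector. The right-hand side is a limit of linear combinations of units, so their closed span is stable under multiplication by polynomials. The span also contains a strictly positive function $h$, namely the sum of two opposite, overlapping units. The polynomial multiples of $h$ are dense.

Identity (2) only tilts a unit slightly and lowers its bias, and a unit with a very low bias vanishes on $\Omega$. This is why bounded biases cost nothing, and it shows that less randomness is enough.

**Remark 1.** *(Narrower sampling)* Let $A=-A$ be a nonempty open subset of $\mathbb S^{d-1}$, and let $\beta>0$. Theorem 1 remains true whenever the pairs $(r_k,b_k)$ are independent draws from a law whose support contains $A\times[-\rho,\beta]$.

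### Optimization Theory

We next consider fitting the model to data $(x^{(i)},y_i)_{i=1}^m$. Let $Y$ and $\hat Y$ be the vectors of labels and predictions, and set

$$\mathcal L(w)=\frac1{2m}\|\hat Y-Y\|^2.$$

Let $D_k$ be the $m\times(d+1)$ matrix whose $i$-th row is $\sigma_s(\mathbf x^{(i)\top}\mathbf r_k)\,\mathbf x^{(i)\top}$, and let $D=[D_1\ \cdots\ D_n]$. We write $\mathbf P$ for orthogonal projection. The following is Theorem 2 of Kawaguchi et al. (2017).

**Theorem 2** (No bad local minima) *For all $s$ and $n$, the following hold.*

*(i) If $D\neq0$, then $\mathcal L$ is not convex.*

*(ii) All local minima of $\mathcal L$ are global.*

*(iii) A critical point at which no $a_k$ vanishes is a global minimum.*

*(iv) Global minima satisfy $\hat Y=\mathbf P_{\mathrm{col}(D)}Y$ and $\mathcal L(w)=\frac1{2m}\|\mathbf P_{\mathrm{null}(D^\top)}Y\|^2$.*

### Generalization Guarantee

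Finally, fix the gates, draw the inputs $x^{(i)}$ independently from a common distribution, and let $y_i=f(x^{(i)})$. Stack the vectors $a_k\mathbf w_k$ into $[\![w]\!]$ and the vectors $\sigma_s(\mathbf x^\top\mathbf r_k)\mathbf x$ into $[\![\sigma,x]\!]$, so that $\hat f_n^s(x;w)=[\![w]\!]^\top[\![\sigma,x]\!]$.

**Theorem 3** (Generalization bound) *Suppose that $|f(x)|\le C_Y$ and $\|[\![\sigma,x]\!]\|\le C_{\sigma x}$ almost surely. Fix $C_W\ge0$ and $\delta\in(0,1)$, and put $C_{\hat Y}=C_WC_{\sigma x}$. With probability at least $1-\delta$, all $w$ with $\|[\![w]\!]\|\le C_W$ satisfy*

$$\frac12\mathbb E_x\big(f(x)-\hat f_n^s(x;w)\big)^2-\mathcal L(w)\le(C_Y^2+C_{\hat Y}^2)\sqrt{\frac{\log\frac1\delta}{2m}}+\Big(C_Y+\frac{C_{\hat Y}}2\Big)\frac{C_{\hat Y}}{\sqrt m}.$$

This implies Theorem 3 of Kawaguchi et al. (2017), which has the larger factor $2(C_Y+C_{\hat Y})$ in the last term. The proof uses the standard device of expanding the square, in place of Rademacher complexity.

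## Multilayer Model

The model with $H$ hidden layers of widths $n_1,\dots,n_H$ starts from $h_r^{(0)}=h_w^{(0)}=\mathbf x^\top$ and computes

$$h_r^{(l)}=\sigma_s\big(h_r^{(l-1)}R^{(l)}\big),\qquad h_w^{(l)}=h_r^{(l)}\odot\big(h_w^{(l-1)}W^{(l)}\big)$$

for $l=1,\dots,H$, where $\sigma_s$ and the product $\odot$ act entrywise. Its output is $h_w^{(H)}W^{(H+1)}$. The columns of $R^{(1)}$ are $\mathbf r_1,\dots,\mathbf r_{n_1}$. Each later $R^{(l)}$ is random except for its first column, which is $(1,0,\dots,0)^\top$. Varying the matrices $W^{(l)}$ gives the class $\mathcal F^s_{n_1,\dots,n_H}$.

**Corollary 4** (Universal approximation at any depth) *Both assertions of Theorem 1 hold for $\mathcal F^s_{n_1,\dots,n_H}$ as $n_1\to\infty$, whatever the other positive widths are.*

## Conclusion

We derived the universality of semi-random features from one fact: the closed span of the units (1) is stable under multiplication by coordinates. The resulting proof covers the full original statement and also gives uniform approximation. It relies on the gates vanishing on a half-line, so it does not recover the theorem of Leshno et al. for general activations. Like the original theorem, it gives no rate of convergence. Tracking the errors in (2) would be a natural way to look for one.

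## References

Cybenko, G. 1989. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems* 2(4):303–314.

Darges, J. E. 2026. On high probability of universal approximation in random basis expansions with non-continuous weight sampling. *arXiv preprint arXiv:2607.16551*.

Hornik, K.; Stinchcombe, M.; and White, H. 1989. Multilayer feedforward networks are universal approximators. *Neural Networks* 2(5):359–366.

Huang, G.-B.; Chen, L.; and Siew, C. K. 2006. Universal approximation using incremental constructive feedforward networks with random hidden nodes. *IEEE Transactions on Neural Networks* 17(4):879–892.

Kawaguchi, K.; Huang, J.; and Kaelbling, L. P. 2019. Every local minimum value is the global minimum value of induced model in non-convex machine learning. *arXiv preprint arXiv:1904.03673*.

Kawaguchi, K.; Xie, B.; Verma, V.; and Song, L. 2017. Deep semi-random features for nonlinear function approximation. *arXiv preprint arXiv:1702.08882*.

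Laurent, T., and von Brecht, J. 2018. Deep linear networks with arbitrary loss: All local minima are global. In *International Conference on Machine Learning*.

Leshno, M.; Lin, V. Y.; Pinkus, A.; and Schocken, S. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6(6):861–867.

Lyons, R., and Zumbrun, K. 2018. A calculus proof of the Cramér–Wold theorem. *Proceedings of the American Mathematical Society* 146(3):1331–1334.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Monico, C. 2024. An elementary proof of a universal approximation theorem. *arXiv preprint arXiv:2406.10002*.

Neufeld, A., and Schmocker, P. 2023. Universal approximation property of Banach space-valued random feature models including random neural networks. *arXiv preprint arXiv:2312.08410*.

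Pinkus, A. 1999. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8:143–195.

Strichartz, R. S. 1982. Radon inversion—variations on a theme. *American Mathematical Monthly* 89(6):377–384.

Sun, Y.; Gilbert, A.; and Tewari, A. 2018. On the approximation properties of random ReLU features. *arXiv preprint arXiv:1810.04374*.

# Appendix

## Proofs for One Hidden Layer Model

Beyond calculus, the proof of Theorem 1 uses two textbook facts about a compact set $\Omega\subseteq\mathbb R^d$. Polynomials are dense in $C(\Omega)$ (the Weierstrass theorem), and $C(\Omega)$ is dense in $L^2(\Omega)$.

### Proof of Theorem 1 (Universal Approximation)

Let $U=\{(r,b)\in\mathbb R^d\times\mathbb R: b<\rho\|r\|\}$. This set is open, and lowering $b$ does not leave it. Let $V$ be the closed linear span of $\{\psi_{r,b}:(r,b)\in U\}$ in $C(\Omega)$.

**Lemma 5** $V=C(\Omega)$.

**Proof** Let $T=\sigma_{s+2}/(s+2)$, so that $T'=\sigma_{s+1}$. For $(r,b)\in U$,

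$$T(r^\top x+b)=\int_{-\infty}^b\psi_{r,t}(x)\,dt.$$

The integrand is jointly continuous, and it vanishes on $\Omega$ for $t\le-\rho\|r\|$. The integral is therefore a uniform limit of Riemann sums, and so it belongs to $V$.

Since $U$ is open, the same holds with $r+\epsilon e_j$ in place of $r$ for small $\epsilon>0$. Hence $V$ contains

$$\frac{T(r^\top x+b+\epsilon x_j)-T(r^\top x+b)}{\epsilon}.$$

As $\epsilon\to0$, this tends to $x_j\psi_{r,b}(x)$ uniformly on $\Omega$, by the mean value theorem and the uniform continuity of $T'$ on bounded intervals. Thus $x_j\psi_{r,b}\in V$. Multiplication by $x_j$ is linear and continuous on $C(\Omega)$, so $x_jV\subseteq V$. It follows that $pV\subseteq V$ for every polynomial $p$.

The function $h=\psi_{e_1,\rho/2}+\psi_{-e_1,\rho/2}$ lies in $V$ and is strictly positive. Given $f\in C(\Omega)$, choose polynomials $p_i$ converging uniformly to $f/h$. Then the functions $p_ih\in V$ converge uniformly to $f$. ■

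**Proof of Theorem 1** Let $K=\mathbb S^{d-1}\times[-\rho,\rho]$. Consider the balls of positive rational radius centered in a countable dense subset of $K$. Each has positive probability, so almost surely each contains a sample. On this event, every point of $K$ lies in the closure of $\{(r_k,b_k):k\ge2\}$.

If $(r,b)\in U$ and $\psi_{r,b}$ is not identically zero on $\Omega$, then $|b|<\rho\|r\|$. In that case

$$\psi_{r,b}=\|r\|^{s+1}\psi_{r/\|r\|,\,b/\|r\|},\qquad (r,b)/\|r\|\in K.$$

By joint continuity and the compactness of $\Omega$, this function is a uniform limit of multiples of the sampled units $\psi_{r_k,b_k}$. Lemma 5 now shows that the sampled units span a dense subspace of $C(\Omega)$.

By (1), $\psi_{r_k,b_k}\in\mathcal F_n^s$ for all $n\ge k$, which gives the uniform assertion. The $L^2$ assertion follows because $\Omega$ has finite measure and $C(\Omega)$ is dense in $L^2(\Omega)$. ■

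### Proof of Remark 1 (Narrower Sampling)

Repeat the proof with

$$U=\{(r,b):r\ne0,\ r/\|r\|\in A,\ b<\beta\|r\|\},\qquad K=A\times[-\rho,\beta],$$

and with $h=\psi_{v,\beta/2}+\psi_{-v,\beta/2}$ for any $v\in A$. The set $U$ is again open and stable under lowering $b$. Every unit with parameters in $U$ that is nonzero on $\Omega$ again has $(r,b)/\|r\|\in K$. ■

### Proof of Theorem 2 (No Bad Local Minima)

The prediction $\hat Y=\sum_ka_kD_k\mathbf w_k$ ranges over all of $\mathrm{col}(D)$. Thus $w$ is a global minimum exactly when $\hat Y=\mathbf P_{\mathrm{col}(D)}Y$, which gives (iv). An equivalent condition is that $g_k:=\frac1mD_k^\top(\hat Y-Y)$ vanishes for every $k$. We have

$$\nabla_{\mathbf w_k}\mathcal L=a_kg_k,\qquad \partial_{a_k}\mathcal L=\mathbf w_k^\top g_k,$$

and the first formula gives (iii).

For (ii), let $w$ minimize $\mathcal L$ on an open ball. If $a_k\ne0$, then $g_k=0$ as before. If $a_k=0$, replacing $\mathbf w_k$ by $\mathbf w_k+\epsilon g_k$ changes neither $\hat Y$ nor $g_k$. For small $\epsilon>0$, the new point therefore also minimizes $\mathcal L$ on the ball. The second formula, applied at both points, gives $\mathbf w_k^\top g_k=0=(\mathbf w_k+\epsilon g_k)^\top g_k$. Hence $g_k=0$.

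For (i), choose $k$ and $v$ with $D_kv\ne0$, and set the parameters of all other units to zero. The points $(a_k,\mathbf w_k)=(2t,0)$ and $(0,2tv)$ both have loss $\|Y\|^2/(2m)$. Their midpoint predicts $t^2D_kv$, so its loss tends to infinity with $t$. ■

### Proof of Theorem 3 (Generalization Bound)

Write $y=f(x)$ and $z=[\![\sigma,x]\!]$. For a function $X$ of the input, let $\Delta[X]$ be its expectation minus its sample mean. If $X$ takes values in a Euclidean space and $\|X\|\le c$, independence gives $\mathbb E\|\Delta[X]\|^2\le c^2/m$, and hence $\mathbb E\|\Delta[X]\|\le c/\sqrt m$. Expanding the square, and using the Frobenius norm for matrices, we get

$$S:=\sup_{\|u\|\le C_W}\Delta\big[\tfrac12(y-u^\top z)^2\big]\le\tfrac12\Delta[y^2]+C_W\|\Delta[yz]\|+\tfrac12C_W^2\|\Delta[zz^\top]\|_F.$$

The first term has mean zero, while $\|yz\|\le C_YC_{\sigma x}$ and $\|zz^\top\|_F\le C_{\sigma x}^2$. Therefore $\mathbb ES\le(C_Y+\frac12C_{\hat Y})C_{\hat Y}/\sqrt m$.

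We now use the bounded differences inequality (McDiarmid 1989). If a function $S$ of $m$ independent variables changes by at most $c/m$ when one variable is changed, then $S\le\mathbb ES+c\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. Here each loss lies in $[0,\frac12(C_Y+C_{\hat Y})^2]$, so we may take $c=C_Y^2+C_{\hat Y}^2$. ■

## Proofs for Multilayer Model

### Proof of Corollary 4 (Universal Approximation at Any Depth)

We use the reduction of Kawaguchi et al. (2017), and may assume $H\ge2$. By induction, the first entry of every $h_r^{(l)}$ is $\sigma_s(1)=1$. Take $W^{(1)}=(\mathbf w_1,\dots,\mathbf w_{n_1})$. Let the first column of $W^{(2)}$ be $(a_1,\dots,a_{n_1})^\top$, and let the first column of each later $W^{(l)}$ be $(1,0,\dots,0)^\top$. The output is then $\hat f^s_{n_1}(x;w)$. Thus $\mathcal F^s_{n_1}\subseteq\mathcal F^s_{n_1,\dots,n_H}$, and Theorem 1 applies. ■

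## Simpler than the Known Proofs?

Every route to Theorem 1 that we know passes from sampled to arbitrary parameters by continuity. Table 1 lists what each needs in addition.

Table 1: Routes to Theorem 1.

| Route | Intermediate steps | Main outside results |
|---|---|---|
| Kawaguchi et al. (2017) | Reduce to bounded biases; treat the step gate separately; argue by orthogonality | Theorem of Leshno et al.; a lemma of Huang, Chen, and Siew |
| Leshno et al. (1993), Pinkus (1999) | Reduce to one variable; mollify; show that no derivative vanishes identically; reduce to bounded biases | Density of ridge functions; Weierstrass |
| Hornik, Stinchcombe, and White (1989) | Build a sigmoid from the gates; approximate the cosine in one variable; form the trigonometric algebra; reduce to bounded biases | Stone–Weierstrass |
| Cybenko (1989) | Take an annihilating measure; pass from gates to half-spaces; pass from half-spaces to plane waves | Hahn–Banach and Riesz (or projection in $L^2$); Fourier uniqueness |
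| This paper | Verify identity (2); divide by $h$ | Weierstrass |

Lyons and Zumbrun (2018) show without Fourier analysis that half-spaces determine a measure. Their argument can replace the final stage of the dual route, but the duality and the passage to half-spaces remain.

The three classical routes each build an auxiliary family from the units, such as smoothed units, cosines or half-space indicators, and then prove density through that family. Identity (2) returns the same unit multiplied by a coordinate, so no such family is needed.
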